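\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{What Is the Capacity of Two-Sided Sliding Window Codes with Long Windows?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-sided sliding window constrained (SWC) code keeps the weight of every $T$ consecutive bits between $a$ and $b$. Such codes have been proposed for supplying energy steadily to a harvesting receiver and for DNA-based storage. Let $k=b-a\ge1$. We show that the noiseless capacity is always within $\ln(k+1)/T$ nats of the entropy of a \emph{two-dimensional} surface model, maximized over a line of slopes. The model depends only on $k$. For odd $T$ and weights $(T\pm1)/2$ it is square ice, and the capacity is within $1/T$ bits of Lieb's entropy $\frac32\log_2\frac43\approx0.6226$. When $a+b=T$, $k\to\infty$ and $k^2\ln k=o(T)$, the redundancy is asymptotic to $\kappa/(4k^2)$ nats for a constant $\kappa\in[8,\pi^2]$. When $a=\lceil BT\rceil$ for a fixed energy requirement $B\in(1/2,1)$, we give a variational formula for the first-order rate loss whenever $k\to\infty$. Finally, for fixed $k$ and long windows, capacity is approached by table look-up codes whose tables do not grow with $T$. If $a\ge BT$, these codes avoid energy outage with a buffer that does not grow with $T$ either.
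\end{abstract}

\section{Introduction}
A receiver powered by an on-off keyed signal gains one unit of energy from each ``1'' and nothing from a ``0''. A stretch with too few ones empties its energy buffer, and a stretch with too many makes the buffer overflow~\cite{Fouladgar14}. A natural way to keep the supply steady is to require that every $T$ consecutive bits contain at least $a$ and at most $b$ ones. This is the \emph{two-sided sliding window constraint} (SWC), and we call $k=b-a$ its \emph{slack}. In this paper, we ask how much information such a signal can carry over a noiseless channel when the window is long.

Tandon, Motani, and Varshney~\cite{TMV18} compared run-length limited (RLL) codes, subblock codes, and one-sided SWC codes ($b=T$) for a receiver that needs $B$ units of energy per bit. They observed that the $(d,\infty)$-RLL constraint is itself a sliding window constraint. They also showed that long one-sided windows approach the best possible rate $h(\max\{B,1/2\})$, where $h$ is the binary entropy function. A related convergence theorem for semiconstrained systems appears in~\cite{Elishco16}. In these results the slack is proportional to $T$.

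Less is known for narrow weight ranges. Nguyen, Cai, and Immink~\cite{Nguyen20} designed efficient two-sided SWC codes for energy transfer, mainly with slack proportional to $T$. Gabrys \emph{et al.}~\cite{Gabrys20} studied the case $a+b=T$ under the name \emph{locally balanced constraint}. They gave an upper bound on its capacity, and a lower bound from sequences with bounded running digital sum (RDS). For given parameters, the capacity can be computed from the largest eigenvalue of a matrix whose size is in general exponential in $T$~\cite{Wu17,Bodur26}. To our knowledge, the limiting capacity for long windows has not been identified for any fixed positive slack.

We show that the problem is two-dimensional. If a codeword is written in rows of length $T$, its running weight becomes a surface on a square grid. The bits are the horizontal increments of this surface, and the window weights give its vertical increments. The window length enters only through the way the two sides of the grid are joined. The main step is to prove that this seam changes the entropy by at most $\ln(k+1)$ nats per row.

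Our contributions are the following.
\begin{itemize}
\item Firstly, we establish finite-size bounds and a scaling limit for the entropy $\sigma_k(s,t)$ of these surfaces at slope $(s,t)$ (Sec.~\ref{Sec:Properties}).
\item Secondly, we construct SWC codes from tiles of side about $m$, for any $m\le T$. Their look-up tables depend only on $k$ and $m$. If $a\ge BT$, an initially full buffer of size $m+1$ prevents outage (Sec.~\ref{Sec:Outage}).
\item Thirdly, we prove the main result (Sec.~\ref{Sec:Capacity}). For all $0\le a<b\le T$, the capacity satisfies
\[
\Big|C^{(T,a,b)}-\max_{0\le t\le k}\sigma_k\Big(\frac{a+t}{T},t\Big)\Big|\le\frac{\ln(k+1)}{T}.
\]
This identifies the limit for every fixed slack, and gives Lieb's square ice entropy for balanced windows of slack one. It also gives the first-order rate loss for growing slack, both when $a=\ceil{BT}$ with $B>1/2$ and when $a+b=T$ with $k^2\ln k=o(T)$.
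\item Finally, we show that for long balanced windows the RDS lower bound is not tight for any fixed slack. As the slack grows, it overestimates the redundancy by a factor that tends to at least two (Secs.~\ref{subsec:Compare} and~\ref{Sec:Numerical}).
\end{itemize}

Several ingredients are classical. Helical boundary conditions go back to Kramers and Wannier~\cite{KW41}. The entropy of square ice was computed by Lieb~\cite{Lieb67}, and we use his theorem without reproving it. Entropy as a function of slope, and its concavity, are standard in the theory of random surfaces~\cite{CKP01,Sheffield05}. Our Lemma~\ref{lem:Jensen} combines Daykin's inequality~\cite{Daykin77} with the convexity of the Lov\'asz extension~\cite{Lovasz83,Murota03}. What is new here is the connection to window codes, the explicit error bound for all parameters, and the resulting asymptotics and codes.

\section{Constrained Sequences and Surfaces}
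Logarithms are natural unless a base is shown. We write $h(s)=-s\ln s-(1-s)\ln(1-s)$, and $H(\cdot)$ for Shannon entropy. Pointwise minimum and maximum are denoted $\wedge$ and $\vee$.

\subsection{Two-sided SWC sequences}
\begin{definition}
Let $0\le a<b\le T$ be integers. A binary sequence $(x_1\ldots x_n)$ is a \emph{$(T,a,b)$-SWC sequence} if
\[
a\le\sum_{i=p+1}^{p+T}x_i\le b,\qquad p=0,1,\ldots,n-T.
\]
Its slack is $k=b-a$. The constraint is \emph{balanced} if $a+b=T$.
\end{definition}
If $M(n)$ is the number of such sequences of length $n$, the noiseless capacity is
\[
C^{(T,a,b)}\triangleq\lim_{n\to\infty}\frac{\ln M(n)}{n}.
\]
We write $S(p)=x_1+\cdots+x_p$ for the running weight.

\subsection{Surfaces}
Let $R_{m,n}=\{0,\ldots,m\}\times\{0,\ldots,n\}$. Its \emph{boundary} consists of the points $(i,j)$ with $i\in\{0,m\}$ or $j\in\{0,n\}$.

\begin{definition}
A \emph{$k$-surface} is an integer-valued function $f$ on $R_{m,n}$, or on $\mathbb Z^2$, whose increments satisfy
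\begin{align*}
f(i+1,j)-f(i,j)&\in\{0,1\},\\
f(i,j+1)-f(i,j)&\in\{0,1,\ldots,k\}.
\end{align*}
\end{definition}
Two facts follow directly from the definition.
\begin{itemize}
\item[(S1)] If a real function has horizontal increments in $[0,1]$ and vertical increments in $[0,k]$, its floor is a $k$-surface.
\item[(S2)] If $f$ and $f'$ are $k$-surfaces, so are $f\wedge f'$ and $f\vee f'$.
\end{itemize}

For an integer function $\phi$ on the boundary, a \emph{filling} of $\phi$ is a $k$-surface on $R_{m,n}$ that agrees with $\phi$ there. Let $Z_{m,n}(\phi)$ be the number of fillings. For a real function $y$ on the boundary, put
\[
F_{m,n}(y)\triangleq\int_0^1\ln Z_{m,n}(\floor{y+u})\,du .
\]
The integrand has period one in $u$, so adding a real constant to $y$ does not change $F_{m,n}(y)$.

A \emph{slope} is a pair $(s,t)\in[0,1]\times[0,k]$. Throughout, $P$ denotes the plane $P(i,j)=si+tj$, and $F_{m,n}(s,t)$ means $F_{m,n}(P)$. This number is nonnegative by (S1). The \emph{surface entropy} is
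\[
\sigma_k(s,t)\triangleq\sup_{m,n\ge1}\frac{F_{m,n}(s,t)}{mn}.
\]

\subsection{Properties of sequences and surfaces}\label{Sec:Properties}
The results of this subsection are proved in the appendices. The first one turns sequences into surfaces.

\begin{proposition}\label{prop:wind}
The rule $f(i,j)=S(i+jT)-aj$ is a bijection from the $(T,a,b)$-SWC sequences of length $(n+1)T$ to the $k$-surfaces on $R_{T,n}$ that satisfy $f(0,0)=0$ and
\begin{equation}
f(T,j)=f(0,j+1)+a,\qquad 0\le j<n. \label{eq:seam}
\end{equation}
If $t\in[0,k]$, $s=(a+t)/T$ and $u\in[0,1)$, every filling of $\floor{P+u}$ satisfies these conditions.
\end{proposition}

The following lemma is our main tool. It replaces a random boundary by a rounding of its mean, with no loss of entropy.

\begin{lemma}\label{lem:Jensen}
Let $f$ be a random $k$-surface on $R_{m,n}$ with $f(0,0)=0$, and let $\phi$ be its restriction to the boundary. Then
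\[
H(f\mid\phi)\le\Ex\ln Z_{m,n}(\phi)\le F_{m,n}(\Ex\phi).
\]
\end{lemma}

One consequence is that $\sigma_k$ can be computed to any accuracy from a single finite rectangle.

\begin{proposition}\label{prop:finite}
For every slope and all $m,n\ge1$,
\[
0\le\sigma_k(s,t)-\frac{F_{m,n}(s,t)}{mn}\le\frac{\ln(k+1)}{m}+\frac{h(s)}{n}.
\]
\end{proposition}

\begin{proposition}\label{prop:shape}
The function $\sigma_k$ is continuous and concave on $[0,1]\times[0,k]$, and
\[
\sigma_k(s,t)=\sigma_k(1-s,t)=\sigma_k(s,k-t)\le h(s).
\]
In particular, $\sigma_k(s,t)$ does not decrease when $s$ moves toward $1/2$ or $t$ moves toward $k/2$.
\end{proposition}

At the central slope we have an exact value for $k=1$ and a lower bound for every $k$.

\begin{proposition}\label{prop:ice}
We have $\sigma_1(\frac12,\frac12)=\frac32\ln\frac43$. For all $k\ge1$,
\begin{equation}
\sigma_k\Big(\frac12,\frac k2\Big)\ge\ln\Big(1+\cos\frac{\pi}{k+2}\Big). \label{eq:Pauling}
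\end{equation}
\end{proposition}
For $k=1$, the right side of \eqref{eq:Pauling} is Pauling's estimate $\ln\frac32$~\cite{Pauling35}. Our proof of \eqref{eq:Pauling} is an entropy version of a transfer matrix bound used by Calkin and Wilf~\cite{CW98}.

When $t$ is large, the rows of a surface resemble Brownian paths whose spacings are confined. For $N\ge2$ and $r\in[2,\infty]$, let $D_N(r)$ be the set of $(y_1,\ldots,y_{N-1})\in\mathbb R^{N-1}$ such that
\[
0<y_j-y_{j-1}<r\quad(1\le j\le N),
\]
where $y_0=0$ and $y_N=N$. Let $\nu_N(r)$ be the least Dirichlet eigenvalue of $-\frac12\nabla^2$ on $D_N(r)$, and define
\[
\gamma(r)\triangleq\sup_{N\ge2}\frac{\nu_N(r)}{N},\qquad \kappa\triangleq4\gamma(2).
\]

\begin{proposition}\label{prop:scaling}
The function $\gamma$ is finite, positive, non-increasing, and continuous on $[2,\infty]$. Fix $B\in(0,1)$. As $s\to B$ and $t\to\infty$, uniformly in $k\ge2t$,
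\[
h(s)-\sigma_k(s,t)=(1+o(1))\,\frac{B(1-B)\,\gamma(k/t)}{t^2}.
\]
\end{proposition}

\begin{proposition}\label{prop:constants}
We have $\gamma(\infty)=\pi^2/6$ and $8\le\kappa\le\pi^2$.
\end{proposition}
The value $\gamma(\infty)$ is the familiar free-fermion constant for non-crossing lines~\cite{deGennes68}.

\section{Avoiding Energy Outage}\label{Sec:Outage}
We use the receiver model of~\cite{TMV18}. The buffer has size $E_{max}$, the receiver spends $B\in(0,1)$ units per bit, and the energy level evolves as
\[
E(i+1)=\min\big\{\max\{E(i)+x_i-B,\,0\},\,E_{max}\big\}.
\]
There is an \emph{outage} if $E(i)+x_i-B<0$, and an \emph{overflow} if $E(i)+x_i-B>E_{max}$.

An SWC sequence may begin with $T-a$ zeros. Protecting all SWC sequences from outage therefore takes a buffer of size at least $(T-a)B$, as in~\cite{TMV18}. The following subcodes need much less. We will see in Sec.~\ref{Sec:Capacity} that they lose little rate.

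\begin{theorem}\label{thm:codes}
Let $1\le m\le T$, $t\in[0,k]$, and $s=(a+t)/T$. For every length divisible by $mT$, there is a code of $(T,a,b)$-SWC sequences with the following properties.
\begin{enumerate}
\item Its rate is at least $\sigma_k(s,t)-3\ln(k+1)/m$.
\item The message is split into groups of bits. Each group is encoded into, and decoded from, its own set of fewer than $2m^2$ positions by one table look-up. The tables come from a finite list that depends only on $k$ and $m$.
\item If $s\ge B$ and $E(1)=E_{max}\ge m+1$, no codeword causes an outage.
\item If $s=B$ and $m+1\le E(1)\le E_{max}-m-1$, no codeword causes an outage or an overflow.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let the length be $nT$, where $m$ divides $n$. Cut $R_{T,n}$ along grid lines into tiles of height $m$ and of widths between $m$ and $2m-1$. Fix $u\in[0,1)$ and set $f=\floor{P+u}$ on all tile boundaries. If a tile has $Z$ fillings, use $\floor{\log_2Z}$ message bits to select one of them. By Prop.~\ref{prop:wind}, the resulting surface is an SWC sequence of length $(n+1)T$. Its last $T$ bits do not depend on the message, and we delete them.

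A filling is determined by the bits in the inner rows of its tile. Its table depends only on the width of the tile and on the boundary increments. This proves property 2.

For a tile of width $m'$, the average of $\ln Z$ over $u$ is $F_{m',m}(s,t)$. By Prop.~\ref{prop:finite}, some $u$ therefore gives a rate of at least
\[
\sigma_k(s,t)-\frac{\ln(k+1)}{m}-\frac{\ln2}{m}-\frac{\ln2}{m^2},
\]
where the last term pays for rounding to whole bits. This proves property 1.

For $p=i+jT$ we have $S(p)-sp=f(i,j)-P(i,j)$. This quantity lies in $(u-1,u]$ on tile boundaries, which are fewer than $2m$ steps apart. In one step it rises by $1-s$ or falls by $s$. Between two boundaries it can therefore leave that interval by at most $2ms(1-s)\le m/2$. Hence every interval $I$ of positions satisfies
\begin{equation}
\Big|\sum_{i\in I}(x_i-s)\Big|\le m+1. \label{eq:disc}
\end{equation}
Property 4 follows at once. For property 3, suppose there is an outage, and let $I$ run from the last time the buffer was full to the first outage. No energy is discarded during $I$, so $\sum_{i\in I}(x_i-B)<-E_{max}$. This contradicts \eqref{eq:disc}.
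\end{IEEEproof}

The condition $s\ge B$ always holds when $a\ge BT$. A tile consists of short segments spaced $T$ positions apart, so the code may be viewed as an interleaved subblock code. The interleaver stores $mT$ bits. A channel error corrupts fewer than $2m^2$ message bits, whatever the value of $T$.

\section{Noiseless Capacity}\label{Sec:Capacity}

\subsection{A formula for all parameters}
We now prove the main result.

\begin{theorem}\label{thm:main}
For all integers $0\le a<b\le T$, with $k=b-a$,
\[
\Big|C^{(T,a,b)}-\max_{0\le t\le k}\sigma_k\Big(\frac{a+t}{T},t\Big)\Big|\le\frac{\ln(k+1)}{T}.
\]
\end{theorem}
\begin{IEEEproof}
We first prove the lower bound on $C=C^{(T,a,b)}$. Let $t\in[0,k]$ and $s=(a+t)/T$. By Prop.~\ref{prop:wind}, we have $M((n+1)T)\ge Z_{T,n}(\floor{P+u})$ for every $u\in[0,1)$. Take logarithms, average over $u$, and apply Prop.~\ref{prop:finite} to get
\[
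\ln M((n+1)T)\ge Tn\,\sigma_k(s,t)-n\ln(k+1)-Th(s).
\]
Divide by $(n+1)T$ and let $n\to\infty$.

We next prove the upper bound. The constraint is of finite type, so there is a stationary binary process that satisfies it and has entropy rate $C$~\cite{Parry64}. Let $s$ be its density of ones. The mean window weight is $sT$, so $t=sT-a$ lies in $[0,k]$.

Let $f$ be the surface of the first $(n+1)T$ bits, and let $\phi$ be its boundary. Stationarity gives
\[
\Ex f(i,j)=s(i+jT)-aj=P(i,j).
\]
By Lemma~\ref{lem:Jensen}, $H(f\mid\phi)\le F_{T,n}(s,t)\le Tn\,\sigma_k(s,t)$. By \eqref{eq:seam}, the boundary $\phi$ is determined by the increments along the bottom, top, and left sides. Therefore
\begin{align*}
(n+1)TC&\le H(f)=H(\phi)+H(f\mid\phi)\\
&\le2T\ln2+n\ln(k+1)+Tn\,\sigma_k(s,t).
\end{align*}
Again divide by $(n+1)T$ and let $n\to\infty$.
\end{IEEEproof}

With the maximizing $t$, the codes of Thm.~\ref{thm:codes} thus have rate at least
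\[
C^{(T,a,b)}-\frac{4\ln(k+1)}{m}.
\]

\subsection{Fixed slack}
\begin{theorem}\label{thm:fixed}
Fix $k\ge1$. If $T\to\infty$ and $a/T\to B\in(0,1)$, then
\[
C^{(T,a,a+k)}\longrightarrow\sigma_k(B,k/2).
\]
Every balanced constraint of slack $k$ satisfies
\begin{equation}
\Big|C^{(T,a,b)}-\sigma_k\Big(\frac12,\frac k2\Big)\Big|\le\frac{\ln(k+1)}{T}. \label{eq:balanced}
\end{equation}
In particular, for every odd $T$,
\[
\Big|C^{(T,\frac{T-1}{2},\frac{T+1}{2})}-\frac32\ln\frac43\Big|\le\frac{\ln2}{T}.
\]
\end{theorem}
\begin{IEEEproof}
By uniform continuity, the maximum in Thm.~\ref{thm:main} tends to $\max_t\sigma_k(B,t)$. By Prop.~\ref{prop:shape}, this equals $\sigma_k(B,k/2)$. In the balanced case, $t=k/2$ gives the slope $(1/2,k/2)$, where $\sigma_k$ attains its global maximum. This proves \eqref{eq:balanced}. The last claim follows from Prop.~\ref{prop:ice}.
\end{IEEEproof}

If only one weight is allowed, every sequence has period $T$ and the capacity is zero. By Thm.~\ref{thm:fixed}, a single unit of slack at half weight restores more than $0.62$ bits per symbol for all large $T$.

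\subsection{Growing slack}
\begin{theorem}\label{thm:growing}
Let $T\to\infty$ and $k=k(T)\to\infty$.
\begin{enumerate}
\item If the constraint is balanced and $k^2\ln k=o(T)$, then
\[
\ln2-C^{(T,a,b)}=(1+o(1))\frac{\kappa}{4k^2}.
\]
\item Fix $B\in(1/2,1)$, and put $v=B(1-B)$ and $\lambda=\ln\frac{B}{1-B}$. If $a=\ceil{BT}$ and $b=a+k\le T$, then $h(B)-C^{(T,a,b)}$ is asymptotic to
\begin{equation}
\min_{0<t\le k/2}\Big\{\frac{\lambda t}{T}+\frac{v\,\gamma(k/t)}{t^2}\Big\}. \label{eq:crossover}
\end{equation}
In particular, it is asymptotic to
\[
\begin{cases}
\kappa v/k^2, & \text{if } k/T^{1/3}\to0,\\[2pt]
\frac32\big(\pi^2v\lambda^2/3\big)^{1/3}\,T^{-2/3}, & \text{if } k/T^{1/3}\to\infty.
\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part 1 follows from \eqref{eq:balanced} and Prop.~\ref{prop:scaling} with $s=1/2$ and $t=k/2$.

For part 2, let $G(t)$ be the expression in braces in \eqref{eq:crossover}. Since $\gamma\ge\pi^2/6$, the minimum of $G$ is at least a constant times $T^{-2/3}$. Taking $t=\min\{k/2,T^{1/3}\}$ shows that $\min G\to0$. With $s=(a+t)/T$, define
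\[
\Delta(t)=\big[h(B)-h(s)\big]+\big[h(s)-\sigma_k(s,t)\big].
\]
Both brackets are nonnegative. By Thm.~\ref{thm:main}, the rate loss is $\min\Delta+O(T^{-1}\ln T)$, and the error term is $o(\min G)$. If $t>k/2$, replacing $t$ by $k-t$ moves $s$ toward $1/2$. By Prop.~\ref{prop:shape}, we may therefore minimize $\Delta$ over $t\le k/2$.

We have $h'(B)=-\lambda$ and $s-B=(t+O(1))/T$. Hence Prop.~\ref{prop:scaling} gives
\begin{equation}
\Delta(t)=(1+o(1))\,G(t)\quad\text{if } t\to\infty,\ t/T\to0. \label{eq:DG}
\end{equation}
A minimizer of $G$ satisfies both conditions, because $\min G\to0$. Thus $\min\Delta\le(1+o(1))\min G$, which tends to zero.

Now let $t^*\le k/2$ minimize $\Delta$, with corresponding density $s^*$. The first bracket tends to zero, so $s^*\to B$ and $t^*/T\to0$. Suppose that $t^*\le t_0$ along a subsequence, where $t_0$ is a constant that we may take large. Props.~\ref{prop:shape} and~\ref{prop:scaling} then give, for large $T$,
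\[
\Delta(t^*)\ge h(s^*)-\sigma_k(s^*,t_0)\ge\frac{\pi^2v}{12\,t_0^2}.
\]
This contradicts $\min\Delta\to0$. So $t^*\to\infty$, and \eqref{eq:DG} gives $\min\Delta\ge(1+o(1))\min G$. This proves \eqref{eq:crossover}.

If $k=o(T^{1/3})$, the first bracket is $O(k/T)=o(k^{-2})$ uniformly in $t$. The second is at least $h(s)-\sigma_k(s,k/2)=(1+o(1))\kappa v/k^2$, with equality at $t=k/2$. If $k/T^{1/3}\to\infty$, a minimizer of $G$ is $O(T^{1/3})$, so $\gamma(k/t)\to\pi^2/6$ there. Minimizing $\lambda t/T+\pi^2v/(6t^2)$ gives the stated value.
\end{IEEEproof}

The two terms in \eqref{eq:crossover} have a direct meaning. A code that sends on average $t$ surplus ones per window pays $\lambda t/T$ for the extra energy. The second term is the cost of keeping the window weight within its bounds at that average. The upper bound $b$ costs nothing to first order when $k\gg T^{1/3}$, and it determines the loss when $k\ll T^{1/3}$.

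\subsection{Comparing with bounded running digital sum}\label{subsec:Compare}
Suppose that the running digital sum $2S(p)-p$ is confined to $k+2$ consecutive values. Its change over any window is then at most $k+1$ in absolute value. By parity, the sequence satisfies every balanced constraint of slack $k$. These sequences have capacity~\cite{Chien70}
\[
C_{RDS}^{(k)}=\ln\Big(2\cos\frac{\pi}{k+3}\Big),
\]
which for even $k$ is the lower bound of~\cite{Gabrys20}. One might expect this bound to become tight as the window grows. It does not.

\begin{theorem}\label{thm:compare}
For every $k\ge1$, the limiting capacity $\sigma_k(1/2,k/2)$ of balanced windows of slack $k$ is strictly larger than $C_{RDS}^{(k)}$. Moreover,
\[
\lim_{k\to\infty}\frac{\ln2-C_{RDS}^{(k)}}{\ln2-\sigma_k(1/2,k/2)}=\frac{2\pi^2}{\kappa}\in\Big[2,\frac{\pi^2}{4}\Big].
\]
\end{theorem}
\begin{IEEEproof}
Let $\theta=\pi/(2k+6)$ and $\theta'=\pi/(2k+4)$, so that $\theta<\theta'\le4\theta/3$. Concavity of the sine gives $\sin\theta'\le\frac43\sin\theta<\sqrt2\sin\theta$. Hence, by \eqref{eq:Pauling},
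\[
e^{\sigma_k(1/2,k/2)}\ge2-2\sin^2\theta'>2-4\sin^2\theta=e^{C_{RDS}^{(k)}}.
\]
In the ratio, the numerator is asymptotic to $\pi^2/(2k^2)$. The denominator is asymptotic to $\kappa/(4k^2)$ by Prop.~\ref{prop:scaling}. The range follows from Prop.~\ref{prop:constants}.
\end{IEEEproof}

\section{Numerical Results}\label{Sec:Numerical}
Table~\ref{Tab:ice} lists the capacity of balanced windows of slack one, obtained from the largest eigenvalue of the constraint graph. The case $T=3$ forbids $000$ and $111$, so its capacity is the logarithm of the golden ratio. At $T=7$, the capacity is already within $0.02$ bits of the square ice value.

\begin{table}[h]
\centering
\caption{Balanced windows of slack one}
\label{Tab:ice}
\begin{tabular}{l|cccc}
$T$ & 3 & 5 & 7 & $\infty$\\\hline
Capacity $C$ (bits) & 0.694 & 0.651 & 0.637 & 0.623\\
$T^2\,(C-\frac32\ln\frac43)$ (nats) & 0.45 & 0.49 & 0.51 & --
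\end{tabular}
\end{table}

Table~\ref{Tab:rds} compares the RDS capacity with the lower bound \eqref{eq:Pauling} on the limiting capacity. The column $k=2$ is the locally balanced constraint in which each window is within one of half weight. No proof in this paper relies on the rounded values in these tables.

\begin{table}[h]
\centering
\caption{Lower bounds for long balanced windows (bits)}
\label{Tab:rds}
\begin{tabular}{l|cccc}
$k$ & 1 & 2 & 3 & 4\\\hline
RDS bound & 0.500 & 0.694 & 0.792 & 0.850\\
Bound \eqref{eq:Pauling} & 0.585 & 0.772 & 0.855 & 0.900
\end{tabular}
\end{table}

\section{Reflections}
A long sliding window couples each bit to its neighbours and to the bits one window away, and its capacity is accordingly a two-dimensional entropy. This view also suggests how to design codes. Blocks that are rectangles in the two-dimensional picture approach capacity with tables and an energy buffer that do not grow with the window.

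Several questions remain open. We have no closed form for $\sigma_k(B,k/2)$ when $k\ge2$, and we know $\kappa$ only through its eigenvalue definition and the bounds $8\le\kappa\le\pi^2$. Part 1 of Thm.~\ref{thm:growing} does not cover slack of order $\sqrt{T/\ln T}$ or more. The error term in Thm.~\ref{thm:fixed} is probably not sharp. Table~\ref{Tab:ice} is consistent with the correction $\pi/(6T^2)$ that conformal invariance suggests~\cite{BCN86}, but we have not proved this. Noisy channels, and several windows imposed at once, are natural next steps.

\appendices

\section{Proof of Proposition \ref{prop:wind}}
\begin{IEEEproof}
The horizontal increments of $f$ are the bits. With $p=i+jT$, the vertical increment at $(i,j)$ is $S(p+T)-S(p)-a$, and $p$ takes every value in $\{0,\ldots,nT\}$. So $f$ is a $k$-surface exactly when all window constraints hold. Condition \eqref{eq:seam} says that the two expressions for $S((j+1)T)$ agree. It is therefore exactly what is needed to recover $S$ from $f$.

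If $sT=a+t$, then $P(T,j)=P(0,j+1)+a$. Since $a$ is an integer, $\floor{P+u}$ satisfies \eqref{eq:seam}. It also vanishes at the origin.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:Jensen}}
\begin{IEEEproof}
Write $Z=Z_{m,n}$. Given $\phi$, the surface takes at most $Z(\phi)$ values, which proves the first inequality.

Daykin's inequality~\cite{Daykin77} states that finite subsets $\mathcal A,\mathcal B$ of a distributive lattice satisfy $|\mathcal A||\mathcal B|\le|\mathcal A\wedge\mathcal B||\mathcal A\vee\mathcal B|$. Here the sets on the right consist of all pairwise meets and all pairwise joins. Applying it to two sets of fillings and using (S2), we get
\begin{equation}
Z(\psi)Z(\psi')\le Z(\psi\wedge\psi')\,Z(\psi\vee\psi'). \label{eq:super}
\end{equation}
Also $Z(\psi+c)=Z(\psi)$ for every integer $c$.

Let $y=\Ex\phi$. Let $\mathcal D$ be the finite set of boundary functions $\psi$ with $\psi(0,0)=0$ and $Z(\psi)>0$. The laws on $\mathcal D$ with mean $y$ form a nonempty compact set. Among those that maximize $\Ex\ln Z$, choose one that minimizes $\Ex Q$, where
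\[
Q(\psi)=\sum_{z,z'}\big(\psi(z)-\psi(z')\big)^2
\]
and the sum is over pairs of boundary points. It suffices to show that the chosen law is that of $\floor{y+u}$ with $u$ uniform on $[0,1)$.

We claim that any $\psi,\chi$ in its support satisfy
\begin{equation}
\max(\psi-\chi)-\min(\psi-\chi)\le1. \label{eq:osc}
\end{equation}
Otherwise there is an integer $c$ such that, with $\psi'=\chi+c$, the function $d=\psi-\psi'$ takes both signs. Move a small equal mass from $\psi$ and $\chi$ to $\psi\wedge\psi'$ and $\psi\vee\psi'$, each shifted to vanish at the origin. The two new functions have sum $\psi+\chi$, so the mean is unchanged. By \eqref{eq:super}, they lie in $\mathcal D$ and $\Ex\ln Z$ does not decrease. By the parallelogram identity,
\[
Q(\psi)+Q(\psi')=\tfrac12Q(\psi+\psi')+\tfrac12Q(d).
\]
For the new pair, the same formula holds with $|d|$ in place of $d$. Since $d$ takes both signs, $Q(|d|)<Q(d)$. This contradicts the choice of the law, and proves \eqref{eq:osc}.

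By \eqref{eq:osc}, each difference $\psi(z)-\psi(z')$ is supported on at most two consecutive integers. Taking $z'=(0,0)$ gives $\psi(z)=\floor{y(z)}+\mathbf 1_{A_z}$, where the event $A_z$ has probability $y(z)-\floor{y(z)}$. These events are nested. Indeed, if both $A_z\setminus A_{z'}$ and $A_{z'}\setminus A_z$ had positive probability, then $\psi(z)-\psi(z')$ would take two values that differ by two. The joint law of nested events is determined by their probabilities. The function $\floor{y+u}$ has the same form, with nested events of the same probabilities, so the two laws agree.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:finite}}
\begin{IEEEproof}
The left inequality holds by definition. For the right one, fix $m',n'\ge1$ and build a random surface $f$ on $\mathbb Z^2$ as follows. Place a grid of $m'\times n'$ tiles at a uniformly random offset, and independently choose $u$ uniformly in $[0,1)$. Set $f=\floor{P+u}$ on the tile boundaries, and fill the tiles uniformly and independently.

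A translation adds a constant to $P$, and $u$ remains uniform modulo one after this shift. So the increments of $f$ are stationary. Since $f-P$ is bounded, the horizontal increments have mean $s$ and the vertical increments have mean $t$.

Let $\eta$ be the entropy of the increments in $R_{m,n}$, conditioned on those along its left and bottom sides. Let $H_L$ be the entropy of the increments in $R_{Lm,Ln}$. Cut this large rectangle into $L^2$ translates of $R_{m,n}$. Reveal its left and bottom sides first, and then the translates row by row, from left to right and from bottom to top. The chain rule and stationarity give
\[
H_L\le Lm\ln2+Ln\ln(k+1)+L^2\eta .
\]
On the other hand, conditioning on $u$ and the offset and counting complete tiles gives, for large $L$,
\[
H_L\ge\Big(\frac{Lm}{m'}-2\Big)\Big(\frac{Ln}{n'}-2\Big)F_{m',n'}(s,t).
\]
Letting $L\to\infty$, we obtain $\eta\ge mn\,F_{m',n'}(s,t)/(m'n')$.

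The increments along the top side of $R_{m,n}$ have entropy at most $mh(s)$. Those along the right side have entropy at most $n\ln(k+1)$. The surface $f-f(0,0)$ has mean $P$, so Lemma~\ref{lem:Jensen} gives
\[
\eta\le mh(s)+n\ln(k+1)+F_{m,n}(s,t).
\]
Combine the two bounds on $\eta$ and take the supremum over $m'$ and $n'$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:shape}}
\begin{IEEEproof}
For almost every $u$, the function $P+u$ takes no integer value on the boundary. Hence $F_{m,n}(s,t)$ is continuous by bounded convergence. The random surface $\floor{P+u}$ has mean $P$. Applying the second inequality of Lemma~\ref{lem:Jensen} to a mixture of two such surfaces shows that $F_{m,n}(s,t)$ is concave. By Prop.~\ref{prop:finite}, $\sigma_k$ is the uniform limit of $F_{m,m}/m^2$, so it has both properties.

The maps that send $f$ to $f(m-i,j)+i$ and to $f(i,n-j)+kj$ are bijections of the set of $k$-surfaces. Up to a shift of $u$, they send $\floor{P+u}$ to the rounded planes of slopes $(1-s,t)$ and $(s,k-t)$. This proves the symmetries. Finally, $F_{m,1}(s,t)=0$, so Prop.~\ref{prop:finite} with $n=1$ and $m\to\infty$ gives $\sigma_k(s,t)\le h(s)$.
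\end{IEEEproof}

\section{Proof of Proposition \ref{prop:ice}}
\begin{IEEEproof}
By Lemma~\ref{lem:Jensen}, a random $k$-surface on $R_{m,n}$ with $f(0,0)=0$ and mean $P$ satisfies
\begin{equation}
H(f)\le mn\,\sigma_k(s,t)+2(m+n)\ln(k+1). \label{eq:entropy}
\end{equation}

Let $m,n$ be even. Let $I(m,n)$ count the orientations of the $m\times n$ toroidal grid in which two arrows enter every vertex. Lieb's theorem~\cite{Lieb67} (see also~\cite{DKKMT22}) states that
\[
\lim_{m\to\infty}\lim_{n\to\infty}\frac{\ln I(m,n)}{mn}=\frac32\ln\frac43 .
\]
Label the edges of the torus with zeros and ones so that, around each unit square, $\text{bottom}+\text{right}=\text{left}+\text{top}$. Direct the dual edge upward or leftward when the label is one, and the opposite way otherwise. The condition then says that two arrows enter each dual vertex, so there are $I(m,n)$ labellings. They are exactly the increments of the $1$-surfaces on $R_{m,n}$ whose opposite sides have equal increments.

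For $s=t=1/2$, every filling of $\floor{P+u}$ is such a surface. Hence $F_{m,n}(\frac12,\frac12)\le\ln I(m,n)$. Conversely, the uniform law on labellings is invariant under complementing all labels, so every increment has mean $1/2$. By \eqref{eq:entropy},
\[
\ln I(m,n)\le mn\,\sigma_1(\tfrac12,\tfrac12)+2(m+n)\ln2 .
\]
These two bounds and Prop.~\ref{prop:finite} prove the first claim.

For \eqref{eq:Pauling}, consider the graph on $\{0,\ldots,k\}$ with an edge labelled $(x,x')\in\{0,1\}^2$ from $g$ to $g+x'-x$ whenever this is a vertex. Its adjacency matrix is tridiagonal, with twos on the diagonal and ones beside it. The largest eigenvalue is $\Lambda=2+2\cos\frac{\pi}{k+2}$.

Run the stationary maximum-entropy chain on this graph for $m$ steps. This gives words $\mathbf x,\mathbf x'$ and states $\mathbf g=(g_0,\ldots,g_m)$ with $H(\mathbf x,\mathbf x',\mathbf g)\ge m\ln\Lambda$. The chain is unique, so it inherits the symmetries of the graph. Thus $(\mathbf x',\mathbf x,k-\mathbf g)$ and $(1-\mathbf x,1-\mathbf x',k-\mathbf g)$ have the same law as $(\mathbf x,\mathbf x',\mathbf g)$. In particular, $\mathbf x$ and $\mathbf x'$ have the same law, every bit has mean $1/2$, and every state has mean $k/2$.

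Build a surface row by row. Give the increments of row $0$ the law of $\mathbf x$. Given the increments of row $j$, draw those of row $j+1$, together with the vertical increments between the two rows, from the conditional law of $(\mathbf x',\mathbf g)$ given $\mathbf x$. The resulting surface has mean $i/2+kj/2$, and
\[
H(f)\ge nH(\mathbf x',\mathbf g\mid\mathbf x)\ge nm(\ln\Lambda-\ln2).
\]
Apply \eqref{eq:entropy} and let $m,n\to\infty$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:scaling}}
Put $v=B(1-B)$. We need a standard small deviation estimate of the type proved by Mogul'skii~\cite{Mogulskii74}.

\begin{lemma}\label{lem:walk}
Let $D$ be a bounded open convex subset of a Euclidean space, let $z\in D$, and let $\nu$ be the least Dirichlet eigenvalue of $-\frac12\nabla^2$ on $D$. Consider a walk whose coordinates have independent steps $X-s$, with $X$ Bernoulli$(s)$. Start it within distance one of $tz$ in each coordinate, and let $q_m$ be the probability that it stays in $tD$ for $m$ steps. Given $\epsilon>0$, if $s$ is close enough to $B$ and $t$ is large enough, then
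\[
\Big|\frac{t^2}{m}\ln q_m+v\nu\Big|\le\epsilon
\]
for all large $m$, uniformly in the starting point.
\end{lemma}
\begin{IEEEproof}
Let $O$ be an open ball about $z$ with closure in $D$. For standard Brownian motion on $[0,K]$, consider two quantities. The first is the supremum, over starting points, of the probability of staying in $\overline D$. The second is the infimum, over starting points in $\overline O$, of the probability of staying in $D$ and ending in $O$. Since $D$ is convex, the exit times from $D$ and $\overline D$ agree almost surely. By the eigenfunction expansion of the Dirichlet heat kernel, both quantities are $e^{-(\nu+o(1))K}$ as $K\to\infty$.

Cut time into blocks of $\ceil{Kt^2/v}$ steps. By Donsker's theorem, the walk on one block, divided by $t$, converges to Brownian motion on $[0,K]$ along every convergent sequence of starting points. The first event is closed and the second is open. So the first quantity is asymptotically an upper bound, and the second a lower bound, for the corresponding quantities of the walk. Multiply over blocks using the Markov property, and take $K$ large.
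\end{IEEEproof}

\begin{IEEEproof}[Proof of Prop.~\ref{prop:scaling}]
Consider any sequence with $s\to B$, $t\to\infty$, $k\ge2t$ and $k/t\to r\in[2,\infty]$. We first show that
\begin{equation}
\Gamma\triangleq\frac{t^2}{v}\big(h(s)-\sigma_k(s,t)\big)\longrightarrow\gamma(r). \label{eq:seq}
\end{equation}
Fix $N\ge2$ and $\delta\in(0,1)$. Let $z=(1,2,\ldots,N-1)$, and let $D^{(c)}=z+c\,(D_N(r)-z)$. This set has least eigenvalue $\nu_N(r)/c^2$. It consists of the points whose gaps $y_j-y_{j-1}$, with $y_0=0$ and $y_N=N$, all lie in $(1-c,\,1+c(r-1))$.

\emph{Lower bound on $\Gamma$.} Let $f$ be a filling of $\floor{P+u}$ on $R_{m,N}$, and let
\[
W_i=\big(f(i,j)-si\big)_{j=1}^{N-1}.
\]
Rows $0$ and $N$ are within one of the plane. So the gaps of $W_i/t$ lie in $[-1/t,(k+1)/t]$, and for large $t$ we have $W_i\in tD^{(1+\delta)}$ for all $i$.

Each inner row has weight within one of $sm$. Under independent Bernoulli$(s)$ bits, each filling therefore has probability $e^{-(N-1)mh(s)+O(1)}$ as $m\to\infty$. Lemma~\ref{lem:walk} bounds the total probability of the fillings, uniformly in $u$, and gives
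\[
\limsup_{m\to\infty}\frac{F_{m,N}(s,t)}{m}\le(N-1)h(s)-\frac{v\nu_N(r)-o(1)}{(1+\delta)^2t^2}.
\]
By Prop.~\ref{prop:finite}, $N\sigma_k(s,t)$ is at most $h(s)$ plus the left side. Letting $\delta\to0$ and taking the supremum over $N$, we get $\liminf\Gamma\ge\gamma(r)$.

\emph{Upper bound on $\Gamma$.} Let $n$ be a multiple of $N$. Define $f$ on $R_{m,n}$ by $f(0,j)=\floor{tj}$ and independent Bernoulli$(s)$ horizontal increments. Consider the event that the following hold for all $i$ and all multiples $j$ of $N$:
\begin{enumerate}
\item $|f(i,j)-P(i,j)|<\delta t/2$;
\item if $j<n$, then $\big(f(i,j+l)-P(i,j)\big)_{l=1}^{N-1}\in tD^{(1-\delta)}$.
\end{enumerate}
The gaps of $D^{(1-\delta)}$ exceed $\delta$ and are less than $\min\{r-\delta,N\}$. On this event, all vertical increments are therefore positive and less than $t\min\{r-\delta/2,N+1\}$. This is at most $k$ for large $t$. So $f$ is a $k$-surface, and $|f-P|\le Nt$.

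The conditions involve disjoint sets of rows, so they are independent. An interval of length $\delta$ has least eigenvalue $\pi^2/(2\delta^2)$. Put
\[
\beta=\frac1N\Big(\frac{\nu_N(r)}{(1-\delta)^2}+\frac{\pi^2}{2\delta^2}\Big).
\]
Fix $\epsilon>0$, and fix $(s,t,k)$ far enough along the sequence. By Lemma~\ref{lem:walk}, the event has probability at least $e^{-m(n+N)(v\beta+\epsilon)/t^2}$ for large $m$. On the event, each row has weight $sm+O(1)$, so each outcome has probability at most $e^{-mnh(s)+O(n)}$. The number of $k$-surfaces with $|f-P|\le Nt$ is thus at least
\begin{equation}
\exp\Big\{mn\Big(h(s)-\frac{v\beta+\epsilon}{t^2}\Big)-O(m+n)\Big\}. \label{eq:count}
\end{equation}
Here the implied constants may depend on everything except $m$ and $n$.

We now correct the boundaries. Let $d$ be the graph distance to the boundary of $R_{m,n}$, and let $\rho=\min\{s,1-s,t,k-t\}>0$. By (S1), the functions $f^\pm=\floor{P+u\pm\rho d}$ are $k$-surfaces. By (S2), $(f\vee f^-)\wedge f^+$ is a filling of $\floor{P+u}$. It agrees with $f$ wherever $\rho d\ge Nt+1$, that is, at all but $O(m+n)$ points. At each of those points, $f$ has at most $2Nt+1$ possible values. So this map is at most $e^{O(m+n)}$-to-one, and a bound of the form \eqref{eq:count} also holds for $Z_{m,n}(\floor{P+u})$, uniformly in $u$.

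It follows that $\limsup\Gamma\le\beta$. Together with the lower bound, this shows that $\gamma(r)$ is finite. Now use $\nu_N(r)/N\le\gamma(r)$, let $N\to\infty$, and then let $\delta\to0$. This proves \eqref{eq:seq}.

\emph{Continuity and uniformity.} Dirichlet eigenvalues are positive and do not increase when the domain grows. So $\gamma$ is positive and non-increasing. Let $r_l\to r$ in $[2,\infty]$. By \eqref{eq:seq} with $s=B$, we can choose $t_l\ge l$ and $k_l\ge2t_l$ such that $|t_l/k_l-1/r_l|\le1/l$ and the corresponding $\Gamma$ is within $1/l$ of $\gamma(r_l)$. Applying \eqref{eq:seq} to this new sequence gives $\gamma(r_l)\to\gamma(r)$.

Finally, $[2,\infty]$ is compact, so every sequence of ratios $k/t$ has a convergent subsequence. Hence \eqref{eq:seq} and the continuity of $\gamma$ give the uniform statement.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:constants}}
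\begin{IEEEproof}
The set $D_N(\infty)$ is the ordered simplex in $(0,N)^{N-1}$. The function $\det[\sin(\pi ly_j/N)]_{l,j=1}^{N-1}$ is an eigenfunction that vanishes on its boundary. It has one sign inside, being a multiple of $\prod_j\sin(\pi y_j/N)$ times a Vandermonde determinant in the numbers $\cos(\pi y_j/N)$. Hence
\[
\frac{\nu_N(\infty)}{N}=\frac{\pi^2}{2N^3}\sum_{l=1}^{N-1}l^2,
\]
which increases to $\pi^2/6$.

By \eqref{eq:Pauling}, we have $\ln2-\sigma_k(1/2,k/2)\le(1+o(1))\pi^2/(4k^2)$. By Prop.~\ref{prop:scaling}, the left side is asymptotic to $\kappa/(4k^2)$. Hence $\kappa\le\pi^2$.

For the lower bound, let $\Psi$ be the first eigenfunction of $D_N(2)$, with $\int\Psi^2=1$. Let $J=\int\nabla\Psi\,\nabla\Psi^{\mathsf T}$, so that $\tr J=2\nu_N(2)$. For $1\le j\le N$, let $\alpha_j\in\mathbb R^{N-1}$ be the gradient of the gap $y_j-y_{j-1}$.

Each gap lies in $(0,2)$. A line with direction vector $w$ therefore meets $D_N(2)$ in a parameter interval of length at most $2/|\alpha_j^{\mathsf T}w|$. Wirtinger's inequality on each such line gives
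\[
w^{\mathsf T}Jw\ge\frac{\pi^2}{4}\big(\alpha_j^{\mathsf T}w\big)^2 .
\]
The $\alpha_j$ span $\mathbb R^{N-1}$, so $J$ is positive definite. Taking $w=J^{-1}\alpha_j$ gives $\alpha_j^{\mathsf T}J^{-1}\alpha_j\le4/\pi^2$. With $A=\sum_j\alpha_j\alpha_j^{\mathsf T}$, it follows that $\tr(J^{-1}A)\le4N/\pi^2$.

The matrix $A$ is tridiagonal, with twos on the diagonal and minus ones beside it. Its eigenvalues are $4\sin^2(\pi l/2N)$ for $1\le l<N$, so $\tr A^{1/2}=(4/\pi+o(1))N$. By the Cauchy--Schwarz inequality for the trace,
\[
\big(\tr A^{1/2}\big)^2\le\tr J\cdot\tr(J^{-1}A).
\]
Hence $\tr J\ge(4+o(1))N$. This gives $\gamma(2)\ge2$, and so $\kappa\ge8$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Fouladgar14} A.~M. Fouladgar, O.~Simeone, and E.~Erkip, ``Constrained codes for joint energy and information transfer,'' \emph{IEEE Trans. Commun.}, vol.~62, 2014.
\bibitem{TMV18} A.~Tandon, M.~Motani, and L.~R. Varshney, ``Are RLL codes suitable for simultaneous energy and information transfer?'' arXiv:1807.09040, 2018.
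\bibitem{Elishco16} O.~Elishco, T.~Meyerovitch, and M.~Schwartz, ``Encoding semiconstrained systems,'' arXiv:1601.05594, 2016.
\bibitem{Nguyen20} T.~T. Nguyen, K.~Cai, and K.~A.~S. Immink, ``Efficient design of subblock energy-constrained codes and sliding window-constrained codes,'' arXiv:2009.09558, 2020.
\bibitem{Gabrys20} R.~Gabrys, H.~M. Kiah, A.~Vardy, E.~Yaakobi, and Y.~Zhang, ``Locally balanced constraints,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020.
\bibitem{Wu17} T.-Y. Wu, A.~Tandon, L.~R. Varshney, and M.~Motani, ``Skip-sliding window codes,'' arXiv:1711.09494, 2017.
\bibitem{Bodur26} H.~Bodur, F.~Walter, and A.~Wachter-Zeh, ``Probabilistic GC-constraints for composite DNA,'' arXiv:2610.09998, 2026.
\bibitem{KW41} H.~A. Kramers and G.~H. Wannier, ``Statistics of the two-dimensional ferromagnet. Part I,'' \emph{Phys. Rev.}, vol.~60, 1941.
\bibitem{Lieb67} E.~H. Lieb, ``Residual entropy of square ice,'' \emph{Phys. Rev.}, vol.~162, 1967.
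\bibitem{CKP01} H.~Cohn, R.~Kenyon, and J.~Propp, ``A variational principle for domino tilings,'' \emph{J. Amer. Math. Soc.}, vol.~14, 2001.
\bibitem{Sheffield05} S.~Sheffield, ``Random surfaces,'' \emph{Ast\'erisque}, no.~304, 2005.
\bibitem{Daykin77} D.~E. Daykin, ``A lattice is distributive iff $|A||B|\le|A\vee B||A\wedge B|$,'' \emph{Nanta Math.}, vol.~10, 1977.
\bibitem{Lovasz83} L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem{Murota03} K.~Murota, \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{Pauling35} L.~Pauling, ``The structure and entropy of ice and of other crystals with some randomness of atomic arrangement,'' \emph{J. Amer. Chem. Soc.}, vol.~57, 1935.
\bibitem{CW98} N.~J. Calkin and H.~S. Wilf, ``The number of independent sets in a grid graph,'' \emph{SIAM J. Discrete Math.}, vol.~11, 1998.
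\bibitem{deGennes68} P.-G. de~Gennes, ``Soluble model for fibrous structures with steric constraints,'' \emph{J. Chem. Phys.}, vol.~48, 1968.
\bibitem{Parry64} W.~Parry, ``Intrinsic Markov chains,'' \emph{Trans. Amer. Math. Soc.}, vol.~112, 1964.
\bibitem{Chien70} T.~M. Chien, ``Upper bound on the efficiency of dc-constrained codes,'' \emph{Bell Syst. Tech. J.}, vol.~49, 1970.
\bibitem{BCN86} H.~W.~J. Bl\"ote, J.~L. Cardy, and M.~P. Nightingale, ``Conformal invariance, the central charge, and universal finite-size amplitudes at criticality,'' \emph{Phys. Rev. Lett.}, vol.~56, 1986.
\bibitem{DKKMT22} H.~Duminil-Copin, K.~K. Kozlowski, D.~Krachun, I.~Manolescu, and T.~Tikhonovskaia, ``On the six-vertex model's free energy,'' \emph{Commun. Math. Phys.}, vol.~395, 2022.
\bibitem{Mogulskii74} A.~A. Mogul'skii, ``Small deviations in a space of trajectories,'' \emph{Theory Probab. Appl.}, vol.~19, 1974.
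\end{thebibliography}

\end{document}
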